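# Additive Isotonic Quantile Regression: Oracle Asymptotics and Critical Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conditional quantile is modelled as a linear term plus $d$ increasing functions of separate covariates. All terms are fitted together by minimizing the check loss, under monotonicity and a fixed bound on ranges and slope coefficients, with no smoothing. The covariates may be dependent, and the errors may be heteroscedastic and have no moments. The components are assumed bi-Lipschitz. The joint covariate density and the error density near zero are assumed Lipschitz and bounded above and below, uniformly in $d$. If $d\le n^{1/3-\eta}$ for some $\eta>0$, each component has, at interior points of differentiability, the same Chernoff limit as if all other terms were known. If $d\log n=o(n^{1/6})$, the linear coefficients are root-$n$ asymptotically normal. Examples show that neither exponent can be raised.

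*AMS subject classification.* 62G08, 62G15, 62G20.
*Keywords and phrases.* Isotonic quantile regression, additive model, oracle property, cube-root asymptotics, growing dimension.

## 1 Introduction

Fix $\lambda\in(0,1)$, and let $w=(x,z)$ with $x\in[0,1]^d$ and $z\in\mathbb R^p$. Suppose that

$$y=f(w)+\epsilon,\qquad f(w)=\alpha+z'\beta+\sum_{j=1}^d f_j(x_j),\qquad Q_\lambda(\epsilon|w)=0, \tag{1}$$

where $Q_\lambda$ denotes the $\lambda$-quantile and every $f_j$ is increasing. The data are $n$ independent copies of $(y,w)$. The dimension $p\ge0$ is fixed, while $d$ and the distribution may change with $n$.

Let $\mathcal F$ consist of the functions $\phi(w)=a+z'b+\sum_j\phi_j(x_j)$ with $\phi_j$ nondecreasing, $\phi_j(1)-\phi_j(0)\le B$ and $|b|_\infty\le B$. Here $B$ is any fixed bound exceeding the true values, and it does not enter the limits. The estimator $\hat f$ is any minimizer over $\mathcal F$ of

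$$L(\phi)=\sum_{i=1}^n\rho(y_i-\phi(w_i)),\qquad \rho(e)=e\psi(e),\qquad \psi(e)=\lambda-1(e<0), \tag{2}$$

whose components are right-continuous step functions with jumps at observed covariate values. It is computed by one linear program.

For $d=1$ and $p=0$ this is, apart from the bound, the estimator of Casady and Cryer (1976). Its pointwise limit was found by Wang and Huang (2002) for the homoscedastic median, and by Abrevaya (2005) for general $\lambda$ under heteroscedasticity. Applications such as Abrevaya's to birthweights usually call for further covariates.

For additive isotonic *least squares* with fixed $d$, Mammen and Yu (2007) established an oracle property: each component is estimated as if the others were known. Cheng (2009) added a linear term, and Ren (2026) developed inference on lattice designs. For additive *quantile* models, Horowitz and Lee (2005) and Lee, Mammen and Park (2010) obtained limit theory for estimators that use bandwidths. I know of no limit law for the components of (2) when $d\ge2$.

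The least squares argument does not carry over, because the score $\psi$ is discontinuous. The limit at a point is decided by a sum of residual signs over a strip of width $n^{-1/3}$, and this sum has size $n^{1/3}$. Already for $d=2$, a monotone perturbation of the other component, no larger than its estimation error, can reverse a comparable number of chosen signs. General Bahadur representations do not suffice either. With $k$ parameters their remainder is $(k/n)^{3/4}$ up to logarithms (He and Shao (2000), Belloni et al. (2019)). Here $k$ is about $dn^{1/3}$, so that remainder is not $o(n^{-1/2})$ even for $d=1$.

This paper proves the oracle property for (2) and determines the power of $n$ at which it ends. The proof conditions on the fit and uses two exact invariances. First, a response can move without changing the fit as long as its residual keeps its sign, as Koenker and Bassett (1978) observed. This is used to replace indicators by Lipschitz functions, which lowers the remainder to $k/n$. Second, in an additive model, two observations with the same residual sign can exchange a coordinate without changing the fit. This transfers estimates from the whole sample to a single strip.

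Section 2 states the results, and Section 3 derives confidence intervals that need no smoothing parameter. The proofs are in the Appendix.

## 2 Results

Write $G(e|w)$ for the distribution function of $\epsilon|w$. The constants $C_0$, $C_1$ and $B$ do not depend on $n$ or $d$.

ASSUMPTION 1. (Design) The law $\nu$ of $z$ satisfies $|z|\le C_0$ and $\mathrm{Var}(z)\ge I/C_0$. With respect to $\mu=\text{Lebesgue}\times\nu$, the vector $w$ has a density $h$ with $1/C_0\le h\le C_0$, which is $C_1$-Lipschitz in each $x_j$.

ASSUMPTION 2. (Errors) $G(\cdot|w)$ has a density $g(\cdot|w)$. For $|e|\le1/C_0$, one has $1/C_0\le g(e|w)\le C_0$ and $|g(e|w)-g(0|w)|\le C_1|e|$. The function $g(0|w)$ is $C_1$-Lipschitz in each $x_j$.

ASSUMPTION 3. (Components) For $t<t'$, $(t'-t)/C_0\le f_j(t')-f_j(t)\le C_0(t'-t)$. Both $f_j(1)-f_j(0)$ and $|\beta|_\infty$ are at most $B-1/C_0$.

For fixed $d$, Assumption 1 is the usual one for additive models. For growing $d$ it is a real restriction on the total dependence among the covariates.

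True and estimated components are centred to have integral zero against a fixed Lipschitz probability density $\omega$ on $[0,1]$, for example $\omega=1$. Let $h_j$ be the density of $x_j$, and let $g_j(t)=E[g(0|w)\,|\,x_j=t]$. The *oracle estimator* $\tilde f_j$ is the component obtained by applying (2), with $d=1$ and $p=0$, to the unobservable data $(f_j(x_{ij})+\epsilon_i,\;x_{ij})$. Finally, let $\mathcal Z$ be the maximizer of $\mathbb B(t)-t^2$, where $\mathbb B$ is two-sided standard Brownian motion.

THEOREM 2.1 *Let Assumptions 1–3 hold, with $d\le n^{1/3-\eta}$ for some $\eta>0$. Fix $j$ and $x_0\in(0,1)$, and suppose that $f_j$ does not depend on $n$ and is differentiable at $x_0$. Then $\hat f_j(x_0)-\tilde f_j(x_0)=o_P(n^{-1/3})$, and*

$$\left\{\frac{n\,h_j(x_0)\,g_j(x_0)^2}{4\lambda(1-\lambda)f_j'(x_0)}\right\}^{1/3}\big(\hat f_j(x_0)-f_j(x_0)\big)\xrightarrow{d}\mathcal Z. \tag{3}$$

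*For finitely many distinct such components, each at its own point, the convergence is joint and the limits are independent.*

The constant in (3) is that of Abrevaya (2005), with the error density averaged over the other covariates. To first order, nothing is lost by estimating almost $n^{1/3}$ further monotone functions.

For the linear term, let $\tilde z$ be the residual from projecting $z$ on the additive functions of $x$ in the inner product $E[g(0|w)\phi\phi^*]$. Put $H=E[g(0|w)\tilde z\tilde z']$ and $\Sigma=\lambda(1-\lambda)H^{-1}E[\tilde z\tilde z']H^{-1}$.

THEOREM 2.2 *Let Assumptions 1–3 hold, with $d\le n^{2/3-\eta}$ for some $\eta>0$. Then*

$$\hat\beta-\beta=\frac1n\sum_{i=1}^nH^{-1}\tilde z_i\,\psi(\epsilon_i)+O_P(dn^{-2/3}\log n).$$

*If $d\log n=o(n^{1/6})$, then $\sqrt n\,\Sigma^{-1/2}(\hat\beta-\beta)\xrightarrow{d}N(0,I)$.*

An error of order $dn^{-2/3}$ can really occur.

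THEOREM 2.3 *Let $B\ge2$, $d/n^{1/6}\to\infty$ and $d\le n^{2/3-\eta}$ for some $\eta>0$. For each of the inequalities*

$$|\hat\beta-\beta|\ge dn^{-2/3},\qquad \Big|\int_0^1(\hat f_1-f_1)(t)\cos(2\pi t)\,dt\Big|\ge dn^{-2/3},$$

*there is a sequence of models satisfying Assumptions 1–3, with independent covariates, $p=1$ and a fixed linear $f_1$, in which the inequality holds for every minimizer with probability bounded away from zero.*

Thus root-$n$ consistency of $\hat\beta$ can fail when $d/n^{1/6}\to\infty$. The integral is the difference between the errors at $x_0$ under the centrings $\omega=1$ and $\omega=1+\cos(2\pi t)$. So when $d/n^{1/3}\to\infty$, the left side of (3) is not even tight for at least one of them. Both exponents are therefore sharp, although the behaviour at the thresholds themselves is not determined here.

The failure is caused by the dependence of the error law on the covariates. Estimation error in the other components blurs $\epsilon$ with variance of order $dn^{-2/3}$. This shifts its quantile in proportion to the slope of $g(\cdot|w)$ at zero, and the intercept cannot absorb a shift that varies with $w$.

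## 3 Confidence Intervals

The constant in (3) involves three unknown functions, which led Abrevaya (2005) to the bootstrap. Since $\mathcal Z$ is symmetric, they can also be avoided by the method of Kuchibhotla, Balakrishnan and Wasserman (2024). Split the sample into a fixed number $k\ge2$ of equal groups, compute $\hat f_j(x_0)$ in each, and report the interval from the smallest value to the largest.

COROLLARY 3.1 *Under the conditions of Theorem 2.1, this interval has length $O_P(n^{-1/3})$ and covers $f_j(x_0)$ with probability tending to $1-2^{1-k}$.*

Indeed, the $k$ estimates are independent, and by (3) each falls on either side of the target with probability tending to $1/2$. Six groups give 96.9% coverage. By Theorem 2.2, the same construction gives intervals of length $O_P(n^{-1/2})$ for the coordinates of $\beta$ when $d\log n=o(n^{1/6})$.

## Appendix

Throughout, $d\le n^{2/3-\eta}$ and
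$$\delta=d^{1/2}n^{-1/3}.$$
Write $P_n$ for the sample mean, $P$ for expectation over a new observation with $\hat f$ held fixed, and $\|\cdot\|$ for the norm of $L^2(\mu)$. Put $\psi_i=\psi(\epsilon_i)$, $\gamma(w)=g(0|w)$, $\lambda_-=\lambda$ and $\lambda_+=1-\lambda$. Split $w=(u,v)$ with $u=x_1$. Integration over $v$ is with respect to $\mu$.

Decompose $\Delta=\hat f-f=\Delta_0(z)+\sum_j\Delta_j(x_j)$, with $\Delta_0$ affine and $\int_0^1\Delta_j=0$, and let $\Delta_*(v)=\Delta-\Delta_1$. Under $\mu$ the summands are independent and orthogonal. Also $|\Delta_0|\lesssim\|\Delta\|$, $|\Delta_j|\le2B$, and

$$\Delta_j(t)\le\Delta_j(t')+C_0(t'-t)\qquad(t\le t'). \tag{4}$$

Averaging (4) gives

$$|\Delta_j(x)|\le t^{-1/2}\|\Delta_j\|+C_0t\qquad(t\le x\le1-t). \tag{5}$$

Let $c=\lambda(1-\lambda)/(8C_0)$, and let a bar denote truncation to $[-c,c]$. The constants in Lemmas 1–4 depend on the model only through $C_0$, $B$, $\lambda$ and $p$.

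### A.1 The global rate

LEMMA 1. *For each $q\ge2$ and $\delta\le r\le1$, $\Pr(\|\Delta\|>r)\lesssim(\delta/r)^q$. Let $\mathcal A=\{\|\Delta\|\le1\}$. If $\Phi(w,\epsilon,t)$ is 1-Lipschitz in $t$ and vanishes at $t=0$, then*
$$E\,1_{\mathcal A}\,|(P_n-P)\Phi(w,\epsilon,\Delta(w))|\lesssim\delta^2.$$
*For bounded $\Phi$ the indicator can be dropped. In particular, $E\,P_n\bar\Delta^2\lesssim\delta^2$.*

PROOF. First let $\Delta$ range over all $\phi-f$ with $\phi\in\mathcal F$ and $\|\phi-f\|\le r$, where $r\ge\delta$. We claim that

$$\big(E\sup_\Delta|(P_n-P)\Phi|^q\big)^{1/q}\lesssim\delta r. \tag{6}$$

By symmetrization and contraction (Ledoux and Talagrand (1991), Theorem 4.12), it suffices to bound $\sum_i\sigma_i\Delta(w_i)$ for independent random signs $\sigma_i$.

Divide $[0,1]$ into $N=\lceil n^{1/3}\rceil$ equal cells. Let $S_{jk}$ be the maximum of $|\sum_i\sigma_i1(x_{ij}\in J)|$ over intervals $J$ in cell $k$. By the inequalities of Doob and Khintchine, its $L^q$ norm is $O(n^{1/3})$. Summation by parts bounds the contribution of this cell by a multiple of $S_{jk}(\sup_{\text{cell}}|\Delta_j|+1/N)$. For an interior cell, (4) bounds the supremum by $N\int|\Delta_j|+O(1/N)$, the integral being over the two neighbouring cells. By Cauchy–Schwarz,

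$$\Big|\sum_i\sigma_i\Delta(w_i)\Big|\lesssim\Big(\sum_{j,k}S_{jk}^2\Big)^{1/2}\big(r\sqrt N+\sqrt{d/N}\big)+\sum_j(S_{j1}+S_{jN})+r\Big|\sum_i\sigma_i(1,z_i')\Big|.$$

The right side has $L^q$ norm $O(n\delta r)$, which proves (6).

If $\|\Delta\|\le1$, independence gives $\int\Delta^4d\mu\lesssim\|\Delta\|^2$. So at least half of $\int\Delta^2d\mu$ comes from the set where $|\Delta|$ is below a constant, and
$$P\{\rho(\epsilon-\Delta)-\rho(\epsilon)\}\gtrsim\int\min(\Delta^2,|\Delta|)\,d\mu\gtrsim\|\Delta\|^2.$$
If $\|\hat f-f\|>r$, convexity gives a $\phi\in\mathcal F$ with $\|\phi-f\|=r$ and $L(\phi)\le L(f)$. The tail bound follows from (6) and Markov's inequality. The remaining claims follow by summing over dyadic values of $\|\Delta\|/\delta$, using (6) and Cauchy–Schwarz. ∎

### A.2 The data given the fit

The step-function minimizers form a compact polytope. Given a nonrandom linear functional $\ell$, select one by minimizing lexicographically. The first key is $L$ and the second is $\ell$. These are followed by the value at $w=0$, the coefficients of $z$, and the jump heights, listed by coordinate and location.

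For any minimizer, $\ell(\hat f)$ lies between its values under the selections for $\ell$ and $-\ell$. The theorems concern linear functionals, so from now on $\hat f$ is such a selection.

Let $s_i\in\{-,0,+\}$ be the sign of $y_i-\hat f(w_i)$. Optimality gives numbers $a_i\in[\lambda-1,\lambda]$, equal to $\psi(y_i-\hat f(w_i))$ when $s_i\ne0$, such that

$$\sum_ia_i(\phi-\hat f)(w_i)\le0\qquad\text{for all }\phi\in\mathcal F. \tag{7}$$

These are the centred rank scores of Gutenbrunner and Jurečková (1992). Let $\mathcal G$ be generated by the covariates, the signs, and the responses with $s_i=0$. Put $\pi_-(w)=G(\Delta(w)|w)$, $\pi_+=1-\pi_-$ and $A_\pm=h\pi_\pm$.

LEMMA 2. *(a) The fit is $\mathcal G$-measurable. Given $\mathcal G$, the $\epsilon_i$ with $s_i\ne0$ are independent, and $\epsilon_i$ has law $G(\cdot|w_i)$ conditioned to lie on side $s_i$ of $\Delta(w_i)$.*

*(b) Choose disjoint pairs $(i,l)$ with $s_i=s_l=s\ne0$, using only the signs, the $u$'s and independent randomization. Condition on this choice, the signs, the $u$'s, the observations with sign zero, the unpaired $v$'s, and the unordered pairs $\{v_i,v_l\}$. Then $\hat f$ is fixed. The orders within the pairs are independent, with probabilities proportional to $A_s(u_i,v_i)A_s(u_l,v_l)$.*

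PROOF. For a fixed sign vector $\mathbf s$, define
$$L_{\mathbf s}(\phi)=\sum_{s_i=0}\rho(y_i-\phi(w_i))-\lambda\sum_{s_i=+}\phi(w_i)+(1-\lambda)\sum_{s_i=-}\phi(w_i).$$
Let $\phi_{\mathbf s}$ be its lexicographic minimizer over the same step functions, when this exists. Near a function with residual signs $\mathbf s$, the difference $L-L_{\mathbf s}$ is constant. By convexity, a local lexicographic minimizer is global. Hence the fit has signs $\mathbf s$ if and only if $\phi_{\mathbf s}$ exists and has residual signs $\mathbf s$, and then $\hat f=\phi_{\mathbf s}$.

Now $\phi_{\mathbf s}$ does not involve the responses with $s_i\ne0$. In those variables the event is therefore empty or a product of half-lines, which proves (a).

Integrate those responses out. The density of the remaining variables is $\prod_{s_i\ne0}A_{s_i}(w_i)$, times the densities of the observations with sign zero, times the indicator that $\phi_{\mathbf s}$ exists and interpolates them. Exchanging $v_i$ and $v_l$ preserves $\mu^n$, the permitted jump locations and, by additivity, $L_{\mathbf s}$. It thus preserves $\phi_{\mathbf s}$ and the indicator, which proves (b). ∎

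Let $K=\#\{i:s_i=0\}$, and let $K_I$ count only those $i$ with $u_i\in I$. The next lemma is a covariance bound for degrees of freedom, in the spirit of Meyer and Woodroofe (2000) and Li, Liu and Zhu (2007).

LEMMA 3. *For a nonrandom interval $I$,*
$$EK_I\le\frac1{4c}E\sum_{u_i\in I}\psi_i\bar\Delta(w_i)+E\,\#\{i:u_i\in I,\ |\Delta(w_i)|>c\}.$$
*Moreover, $EK\lesssim n\delta^2$.*

PROOF. Fix everything except $\epsilon_i$. By the preceding proof, $\Delta(w_i)$ is the projection of $\epsilon_i$ on some closed interval, and $s_i=0$ exactly on that interval. Let $J$ be its intersection with $[-c,c]$. Then
$$E[\psi_i\bar\Delta(w_i)]=\int_JE[\psi_i1(\epsilon_i>t)]\,dt\ge\tfrac12\lambda(1-\lambda)|J|,$$
whereas $\Pr(s_i=0,\,|\Delta(w_i)|\le c)\le C_0|J|$. This proves the first claim. The second follows from Lemma 1, because $P(\psi(\epsilon)\bar\Delta)=0$. ∎

### A.3 Linearization over the whole sample

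Put $D(w,t)=G(\bar t\,|w)-\lambda$.

LEMMA 4. *If $\zeta(w)$ is nonrandom and $|\zeta|\le1$, then*
$$E\Big|\frac1n\sum_i\zeta(w_i)(\psi_i-a_i)-P\{\zeta D(w,\Delta)\}\Big|\lesssim\delta^2.$$

PROOF. Define
$$\Phi(w,e,t)=\frac{D(w,t)^+}{\lambda}1(e<0)-\frac{D(w,t)^-}{1-\lambda}1(e\ge0),\qquad R(w,e,t)=1(e<\bar t)-1(e<0)-\Phi(w,e,t).$$
For fixed $(w,t)$, the variable $R(w,\epsilon,t)$ has mean zero, and it vanishes when $\epsilon$ lies on the side of $t$ away from the origin. It therefore has mean zero conditionally on *each* side of $t$. Its conditional variance is $O(|\bar t|)$.

By Lemma 2(a), the variables $R_i=1(s_i\ne0)R(w_i,\epsilon_i,\Delta(w_i))$ are independent and centred given $\mathcal G$. So $E|n^{-1}\sum\zeta(w_i)R_i|\lesssim(\delta/n)^{1/2}\le\delta^2$. Also,
$$\psi_i-a_i=\Phi(w_i,\epsilon_i,\Delta(w_i))+R_i+O\big(1(s_i=0)+\bar\Delta(w_i)^2\big).$$
The function $\zeta\Phi$ is bounded, Lipschitz in $t$ and zero at $t=0$, and its mean is $P(\zeta D)$. Lemmas 1 and 3 complete the proof. ∎

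Suppose that $\zeta$ is affine in $z$ and additive in $x$, with coefficients and componentwise Lipschitz constants bounded uniformly in $n$. Then $f\pm t\zeta\in\mathcal F$ for a fixed $t>0$. Since $\psi$ is monotone, $a_i\Delta(w_i)\le\psi_i\Delta(w_i)$. Hence (7) gives

$$\Big|\sum_ia_i\zeta(w_i)\Big|\lesssim\sum_ia_i\Delta(w_i)\le\sum_i\psi_i\Delta(w_i). \tag{8}$$

By Lemma 1, the expectation of the right side on $\mathcal A$ is $O(n\delta^2)$.

Let $\mathcal H$ be the space of square-integrable functions that are sums of an affine function of $z$ and an additive function of $x$.

LEMMA 5. *Let $m(w)$ be bounded and Lipschitz in each $x_j$, uniformly in $n$. Define $\zeta\in\mathcal H$ by $P(\gamma\zeta\phi)=\int m\phi\,d\mu$ for all $\phi\in\mathcal H$. Then $\zeta$ has uniformly exponential tails, and*
$$\int m\Delta\,d\mu=\frac1n\sum_i\zeta(w_i)\psi_i+O_P(\delta^2\log n).$$

PROOF. Taking $\phi=\zeta$ gives $\|\zeta\|\lesssim1$. Let $\zeta_j$ be the centred $j$th component. Taking for $\phi$ the functions of $x_j$ gives
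$$\zeta_j(x_j)\int h\gamma=\int m-\int h\gamma\,(\zeta-\zeta_j),$$
where the integrals are over all coordinates except $x_j$. So the $\zeta_j$ are uniformly bounded and Lipschitz, and (8) applies. Bernstein's inequality under $\mu$ gives the tail bound.

On $\mathcal A$, both $|\zeta|$ and $|\Delta|$ are $O(d)$. Truncating $\zeta$ at a large multiple of $\log n$ therefore has a negligible effect. Apply Lemma 4 to the truncated function, and use (8) and $|D(w,t)-\gamma(w)t|\lesssim t^2$. ∎

PROOF OF THEOREM 2.2. Apply Lemma 5 to the coordinates of $m=\mathrm{Var}(z)^{-1}(z-Ez)$. Then $\int m\Delta\,d\mu=\hat\beta-\beta$ and $\zeta=H^{-1}\tilde z$. By Assumptions 1 and 2, the eigenvalues of $\Sigma$ are bounded above and away from zero. Lyapunov's theorem gives normality. ∎

### A.4 Linearization in a strip

In this subsection $d\le n^{1/3-\eta}$ and $j=1$. Call an event negligible if its probability is smaller than every power of $1/n$. Write $X\prec Y$ if $\{X>n^\kappa Y\}$ is negligible for every $\kappa>0$. Thus $\|\Delta\|\prec\delta$. Put
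$$\tau^2=\delta^2+K/n,\qquad\text{so that }E\tau^2\lesssim\delta^2.$$

Fix a compact interval $U\subset(0,1)$ with $x_0$ in its interior. On any such interval, (5) gives $\sup|\Delta_1|\prec\delta^{2/3}$. As $f_1$ has slope at least $1/C_0$, the gaps between jumps of $\hat f_1$ there are also $\prec\delta^{2/3}$.

The function $\hat f_1$ can be lowered slightly on any interval starting at a jump, and raised slightly on any interval ending at one. So (7) implies that

$$S(t)=\sum_{u_i<t}a_i\quad\text{is minimized over }(0,1)\text{ at every jump of }\hat f_1. \tag{9}$$

LEMMA 6. *(a) Let $F(w,y)$ be a uniformly bounded function, determined by a fixed rule from $\hat f$, one observation, and one of polynomially many labels. Uniformly over these choices,*
$$|(P_n-P)F|\prec\tau(PF^2)^{1/2}+\tau^2.$$
*(b) $\sup_U|\Delta_1|\prec\tau$.*

PROOF. (a) This is a sample compression argument (Floyd and Warmuth (1995)). Among functions with the same jump locations, $\hat f$ is the only solution of its $K$ interpolation equations and its active bounds, of which there are at most $d+p$. Otherwise it would lie inside a feasible segment on which all lexicographic keys are affine. Hence it has at most $K+d$ jumps.

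When $K=k$, the function $F$ is therefore specified by one of $\exp\{O((k+d)\log n)\}$ lists of indices. Each list defines a candidate from $O(k+d)$ observations, and the other observations are independent of that candidate. Bernstein's inequality and a union bound over lists and $k$ give (a).

(b) Suppose that $\Delta_1(x)\ge b\ge n^\kappa\tau$, where $x\in U$ and $b$ is a power of $1/2$. We may assume $b\le c$. Let $t_0$ be the last jump at or before $x$. Choose $t_1\in n^{-1}\mathbb Z$ with $b/(4C_0)\le t_1-x\le b/(2C_0)$. Then $\Delta_1\ge b/2$ on $J=[t_0,t_1)$, and (9) gives
$$0\le P_n(\psi(\epsilon)1_J)-P_nF,\qquad F=1_J(u)\{1(\epsilon<b/2+\Delta_*(v))-1(\epsilon<0)\}.$$
Outside a negligible event $\|\Delta_*\|=o(b)$, so that $PF\gtrsim|J|b$ and $PF^2\lesssim|J|b$. Since $|J|b\gtrsim n^{2\kappa}\tau^2$, part (a) gives $P_nF\gtrsim|J|b$.

On the other hand, Bernstein's inequality gives $|P_n(\psi(\epsilon)1_J)|\prec(|J|/n)^{1/2}$ uniformly over such intervals. This is of smaller order, because $|J|b^2\gtrsim n^{3\kappa-1}$. We have a contradiction. Negative values of $\Delta_1$ are treated symmetrically. ∎

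From now on $I$ is a nonrandom interval centred at $x_0$, of length $r\in[n^{-1/3},n^{-1/10}]$. All bounds are uniform in $r$. Let $\chi(v)=1(|\Delta_*(v)|\le c/2)$.

LEMMA 7. *$N_I:=\#\{i:u_i\in I,\ \chi(v_i)=0\}\prec nr\delta^2$.*

PROOF. Let $b=n^{-1/3}$, so that $db\le n^{-\eta}$. Binomial tail bounds give the following outside a negligible event:

(i) Each observation has at most $\log n$ coordinates within $b$ of $\{0,1\}$.

(ii) Any two observations are within $b$ of each other in at most $\log n$ coordinates.

(iii) For all $j\ge2$ and $t>0$, at most $O(nrt+\log^2n)$ observations have $u_i\in I$ and $x_{ij}$ within $t$ of $\{0,1\}$.

Discard the observations in the strip for which some $x_{ij}$, $j\ge2$, is within $t_j=\|\Delta_j\|^2\log^4n$ of $\{0,1\}$. By (iii), their number is $\prec nr\delta^2+d\lesssim nr\delta^2$. For each remaining observation, (i) and (5) show that the coordinates within $b$ of $\{0,1\}$ contribute $o(1)$ to $\Delta_*$. So does $\Delta_0$.

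Suppose that $k$ remaining observations have $\Delta_*>c/2$. Let $e_j=b^{-1}\sum_i1_{[x_{ij},\,x_{ij}+b]}$, summed over those of them with $b\le x_{ij}\le1-b$. By (4), $db\to0$ and (ii),
$$\frac{kc}4\le\sum_{j\ge2}\int_0^1\Delta_je_j\le\|\Delta\|\,\{b^{-1}(kd+k^2\log n)\}^{1/2}.$$
Since $\delta^2/b\le n^{-\eta}$, it follows that $k\prec d\le nr\delta^2$. The case $\Delta_*<-c/2$ is symmetric. ∎

LEMMA 8. *There is a $\kappa_0>0$ such that, with $J$ ranging over subintervals of $I$,*
$$E\sup_J\Big|\sum_{u_i\in J}(\psi_i-a_i)-nP(\gamma\bar\Delta1_J)\Big|\lesssim n^{2/3-\kappa_0}r.$$

PROOF. Put $\mathcal E=nr\delta^2+n^{1/2}\delta+n^{1/2}r+(nr\delta)^{1/2}$. After division by $n^{2/3}r$, the four terms are at most $n^{-\eta}$, $n^{-\eta/2}$, $n^{-1/6}$ and $n^{-1/12}$. It is therefore enough to prove the bound $n^{o(1)}\mathcal E$.

Fix $s\in\{-,+\}$, and write $\sum_{J,s}$ for the sum over $i$ with $u_i\in J$ and $s_i=s$. Let $F$ be one of the nonnegative functions $\bar\Delta^\pm$, $\gamma\bar\Delta^\pm$, $\bar\Delta^2$, and let $F^\circ(u)=P(F|u)$. Uniformly on $U$,
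$$\int F(u,v)^2dv\prec\tau^2,\qquad F^\circ(u)\prec\min(\tau,\delta^{2/3}).$$

*Step 1: averaging over $v$.* We show that

$$V:=\sup_J\Big|\sum_{J,s}\{F(w_i)-F^\circ(u_i)\}\Big|\quad\text{satisfies}\quad EV\le n^{o(1)}\mathcal E. \tag{10}$$

Fix $\kappa>0$. When $\tau>n^{-\kappa}$, we have $V\prec nr\le n^{2\kappa}nr\tau^2$, which suffices.

Fix a closed interval $W\subset U$ of positive length that does not contain $x_0$, and let $\mathcal N=\{l:u_l\in W,\ s_l=s\}$. Let $\Omega$ be the event that $\tau\le n^{-\kappa}$, $\sup_U|\Delta_1|\le c/2$ and $|\mathcal N|\ge\#\{i:u_i\in I\}$. By Lemma 6, the first condition implies the other two outside a negligible event. The event $\Omega$ depends only on the fit, the signs and the $u$'s. On $\Omega$, the function $A_s(u,v)$ is bounded above and away from zero when $u\in U$ and $\chi(v)=1$.

On $\Omega$, give each $i$ with $u_i\in I$ and $s_i=s$ a partner $l(i)$, by a uniformly random injection into $\mathcal N$. Define
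$$X_{il}=\chi(v_i)\chi(v_l)\,\frac{A_s(u_i,v_l)}{h_1(u_i)A_s(u_l,v_l)}\,\{F(u_i,v_i)-F(u_i,v_l)\}.$$
The product $A_s(u_i,v_i)A_s(u_l,v_l)X_{il}$ is antisymmetric in $(v_i,v_l)$. By Lemma 2(b), the $X_{i,l(i)}$ are conditionally independent and centred. Their squares sum to at most a constant times $nP_n\bar\Delta^2+n\sup_U\Delta_1^2$.

Order these variables by $u_i$ and apply Doob's inequality. Then average over the injection by Jensen's inequality, and multiply by $|\mathcal N|/n\le1$. This shows that
$$\Xi:=1_\Omega\sup_J\Big|\sum_{J,s}\frac1n\sum_{l\in\mathcal N}X_{il}\Big|\quad\text{satisfies}\quad E\Xi\le n^{1/2+o(1)}\delta.$$

For $k=0,1$, Lemma 6(a) gives, uniformly in $i$,
$$\frac1n\sum_{l\in\mathcal N}\chi(v_l)\frac{A_s(u_i,v_l)}{A_s(u_l,v_l)}F(u_i,v_l)^k=|W|\int\chi(v)A_s(u_i,v)F(u_i,v)^k\,dv+O_\prec(\tau^{1+k}).$$
Since $|\pi_s-\lambda_s|\lesssim|\bar\Delta|$ and $\int(1-\chi)\prec\delta^2$, the integral equals $\lambda_sh_1(u_i)F^\circ(u_i)^k+O_\prec(\tau^{1+k})$. Thus
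$$\frac1n\sum_{l\in\mathcal N}X_{il}=\lambda_s|W|\,\chi(v_i)\big\{F(w_i)-F^\circ(u_i)+O_\prec(\tau F(w_i)+\tau^2)\big\}.$$

Sum first over $J=I$. Because $F\ge0$ and $\tau\le n^{-\kappa}$, the term $\tau F$ can be absorbed, giving $\sum_{I,s}\chi F\prec nr\tau+\Xi$. Substituting back yields $V\prec nr\tau^2+\Xi+N_I$ on $\Omega$. As $\kappa$ is arbitrary, Lemma 7 gives (10).

In particular,

$$E\sum_{I,s}\bar\Delta(w_i)^2\le n^{o(1)}\mathcal E,\qquad \sum_{I,s}|\bar\Delta(w_i)|\prec nr\tau+V',\quad\text{where } EV'\le n^{o(1)}\mathcal E. \tag{11}$$

*Step 2: averaging over the signs.* We show that

$$E\sup_J\Big|\sum_{J,s}F(w_i)-n\lambda_sP(F1_J)\Big|\le n^{o(1)}\mathcal E+o(1)\,EK_I. \tag{12}$$

Let $Q$ count the $i$ with $u_i\in I$ and $0\ne s_i\ne\operatorname{sign}\epsilon_i$. In $\sum_{J,s}F^\circ(u_i)$, replacing the condition $s_i=s$ by $\operatorname{sign}\epsilon_i=s$ costs at most $(Q+K_I)\sup_IF^\circ$. By Lemma 2(a), $E[Q|\mathcal G]\lesssim\sum_{s=\pm}\sum_{I,s}|\bar\Delta(w_i)|$. So (11) and the bounds on $F^\circ$ show that the expected cost is within the right side of (12).

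The supremum and total variation of $F^\circ$ on $I$ are $\prec\tau+r$. This follows from (4), Lemma 6(b), and the Lipschitz property of $h$ and $\gamma$. The counts $\#\{i:u_i\in J,\ \operatorname{sign}\epsilon_i=s\}$ differ from $n\lambda_sP(1_J)$ by $O_\prec((nr)^{1/2})$, uniformly in $J$. Summation by parts bounds the remaining error by $O_\prec((\tau+r)(nr)^{1/2})$, which proves (12).

*Step 3: conclusion.* When $s_i\ne0$, Lemma 2(a) gives, with functions evaluated at $w_i$,

$$E[\psi_i-a_i|\mathcal G]=1(s_i=-)\frac{\gamma\bar\Delta^+}{\lambda_-}-1(s_i=+)\frac{\gamma\bar\Delta^-}{\lambda_+}+O(\bar\Delta^2),\qquad \mathrm{Var}(\psi_i|\mathcal G)\lesssim|\bar\Delta|. \tag{13}$$

By (13) and (11),
$$E\sum_{u_i\in I}\psi_i\bar\Delta(w_i)\le c\,EK_I+E\Big\{\lambda_-\sum_{I,+}\bar\Delta(w_i)-\lambda_+\sum_{I,-}\bar\Delta(w_i)\Big\}+n^{o(1)}\mathcal E.$$
The leading terms supplied by (12) cancel inside the braces. Lemmas 3 and 7 now give $EK_I\le(1/4+o(1))EK_I+n^{o(1)}\mathcal E$. Hence $EK_I\le n^{o(1)}\mathcal E$.

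The observations with $s_i=0$ can therefore be dropped from the sum in the lemma. By (11)–(13), the conditional means of the other terms sum to $nP(\gamma\bar\Delta1_J)$ within the required error. Their centred parts are independent given $\mathcal G$. Doob's inequality, (13) and (11) bound the expected supremum of their sums by $n^{o(1)}(nr\delta+\mathcal E)^{1/2}\le n^{o(1)}\mathcal E$. ∎

PROOF OF THEOREM 2.1. Let $q(u)=h_1(u)g_1(u)$ and
$$b(u)=q(u)^{-1}\int(h\gamma)(u,v)\,\Delta_*(v)\,dv.$$
Uniformly over intervals $J\subset U$,
$$P(\gamma\bar\Delta1_J)=\int_Jq\,(\Delta_1+b)\,du+O_\prec(|J|\tau^2),\qquad |b(u)-b(x_0)|\lesssim|u-x_0|\,\|\Delta\|.$$
Lemma 5, with $m(u,v)=\omega(u)(h\gamma)(x_0,v)/q(x_0)$, gives
$$\int\Delta_1\omega+b(x_0)=O_P(n^{-1/2}+\delta^2\log n)=o_P(n^{-1/3}).$$
Note that the centred components satisfy $\hat f_1-f_1=\Delta_1-\int\Delta_1\omega$.

Put $u_t=x_0+tn^{-1/3}$ and $\Psi_n(t)=n^{-1/3}\sum_i\psi_i\{1(u_i<u_t)-1(u_i<x_0)\}$. Apply Lemma 8 and Markov's inequality to $O(\log n)$ dyadic values of $r$. Uniformly for $|u_t-x_0|\le n^{-1/10}/2$, we obtain

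$$n^{-1/3}\{S(u_t)-S(x_0)\}=\Psi_n(t)-n^{2/3}\int_{x_0}^{u_t}q\,(\hat f_1-f_1)+o_P(1)(1+t^2). \tag{14}$$

The rest is the switching argument of Groeneboom (1985). Fix $\xi\in\mathbb R$, and let $\theta=f_1(x_0)+\xi n^{-1/3}$. Define $\hat t$ by $u_{\hat t}=\inf\{u:\hat f_1(u)>\theta\}$. Then $\hat f_1(x_0)\le\theta$ if and only if $\hat t>0$.

Since $\delta^{2/3}\le n^{-1/9}$, with probability tending to one $u_{\hat t}$ is a jump point within the range of (14). It minimizes $S$ by (9), and it minimizes $u\mapsto\int_{x_0}^uq\,(\hat f_1-\theta)$ by monotonicity. Adding the two criteria cancels $\hat f_1$ in (14). So $\hat t$ minimizes

$$\Psi_n(t)+n^{2/3}\int_{x_0}^{u_t}q\,(f_1-\theta)+o_P(1)(1+t^2). \tag{15}$$

Doob's inequality on dyadic blocks gives $\sup_t|\Psi_n(t)|/(1+|t|)=O_P(1)$. The integral grows quadratically by Assumption 3. Hence $\hat t=O_P(1)$.

Pass to a subsequence along which $\lambda(1-\lambda)h_1(x_0)\to\sigma^2$ and $q(x_0)\to q_0$, and write $f'=f_1'(x_0)$. Conditionally on the covariates the $\psi_i$ are i.i.d. By Donsker's theorem, (15) therefore converges in law, uniformly on compacts, to
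$$\sigma\mathbb B(t)+q_0(f't^2/2-\xi t).$$
This process has a unique minimizer, distributed as $\xi/f'+\{2\sigma/(q_0f')\}^{2/3}\mathcal Z$. Tight approximate minimizers of (15) converge to it, jointly with the process (Kim and Pollard (1990), Theorem 2.7). Evaluating $\lim\Pr(\hat t>0)$ gives (3).

The oracle data satisfy Assumptions 1–3 with $d=1$ and $p=0$, after enlarging $C_1$. They lead to (15) with the same $\Psi_n$ and $q$. Both minimizers thus converge jointly to the same limit, which is almost surely nonzero. For each $\xi$, the probability that $\theta$ separates $\hat f_1(x_0)$ from $\tilde f_1(x_0)$ therefore tends to zero. Together with tightness, this proves that their difference is $o_P(n^{-1/3})$.

Finally, the processes $\Psi_n$ of two distinct components have covariance $O(n^{-1/3})$ on compacts. They converge jointly to independent Brownian motions, which gives the last assertion. ∎

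### A.5 Sharpness

PROOF OF THEOREM 2.3. Let $x$ be uniform, and let $z$ be an independent random sign. Take $\beta=0$, $f_1'=1$ and $f_j'\in[1/2,3/2]$ for $j\ge2$. Let $\zeta(w)=z$ for the first inequality, and $\zeta(w)=\cos(2\pi u)$ for the second. In either case the quantity to be bounded is $P(\zeta\Delta)$. Select the minimizer at which it is largest.

Choose a distribution function $G_0$ with $G_0(0)=\lambda$ and finite Fisher information, whose density equals a constant $g_0\in(0,1)$ on $[-1,1]$. Let $\Gamma(t)$ be a positive multiple of $t^2(1-t^2)_+^2$ with $|\Gamma'|\le g_0/2$. For $M\ge1/c$, define
$$G(e|w)=G_0(e)+M^{-1}\zeta(w)\,\Gamma(Me).$$
Assumptions 1–3 hold with $C_0$ independent of $M$. The Fisher information for location is $O(M)$.

Here $D(w,t)=g_0\bar t+M^{-1}\zeta(w)\Gamma(Mt)$. Combine Lemma 4, (8), the bound $|\bar t-t|\lesssim t^2$, and $n^{-1/2}=o(\delta^2)$. This gives

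$$g_0P(\zeta\Delta)=-Y+R,\qquad Y=M^{-1}P\{\zeta^2\Gamma(M\Delta)\},\qquad E1_{\mathcal A}|R|\le C_2\delta^2, \tag{16}$$

where $C_2$ depends neither on $M$ nor on the components.

We next choose $f_2,\dots,f_d$ to make $Y$ large. Let $b$ be a small fixed multiple of $(nM)^{-1/3}$. On each of $\lfloor1/b\rfloor$ cells of length $b$, perturb the identity by plus or minus a bump with mean zero, height of order $b$ and slope at most $1/2$. Changing one sign changes the law of an observation by $O(Mb^3)$ in squared Hellinger distance. The total variation distance between the two sample laws is then at most $1/2$.

Assouad's lemma (Tsybakov (2009), Theorem 2.12) now provides a choice of signs for which
$$E\sum_{j\ge2}\int_0^1|\Delta_j|\gtrsim db.$$
The event $\mathcal A^c$ contributes negligibly to this, by Lemma 1.

For fixed $(u,z)$, symmetrization and Khintchine's inequality give
$$\int|\Delta|\,dx_2\cdots dx_d\gtrsim\int\Big(\sum_{j\ge2}\Delta_j^2\Big)^{1/2}dx_2\cdots dx_d\ge d^{-1/2}\sum_{j\ge2}\int_0^1|\Delta_j|.$$
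Hence $E1_{\mathcal A}P(\zeta^2|\Delta|)\gtrsim M^{-1/3}\delta$. The set where $|\Delta|>1/(2M)$ contributes only $O(M\delta^2)=o(\delta)$. On its complement, $M^{-1}\Gamma(M\Delta)\gtrsim M\Delta^2$. By Cauchy–Schwarz, for large $n$,
$$E1_{\mathcal A}Y\gtrsim M^{1/3}\delta^2,$$
with a constant independent of $M$.

Fix $M$ so that this expectation is at least $(C_2+2)\delta^2$. The variable $T=1_{\mathcal A}(Y-|R|)^+$ then has mean at least $2\delta^2$. Also $Y\lesssim M\|\Delta\|^2$, so $ET^2=O(\delta^4)$ by Lemma 1. By the Paley–Zygmund inequality, $T\ge\delta^2$ with probability bounded away from zero. On that event, (16) gives $P(\zeta\Delta)\le-\delta^2=-dn^{-2/3}$ for the selected minimizer, and hence for every minimizer. ∎

## References

Abrevaya, J. (2005). Isotonic quantile regression: asymptotics and bootstrap, *Sankhyā* **67**, 187-199.

Belloni, A., Chernozhukov, V., Chetverikov, D. and Fernández-Val, I. (2019). Conditional quantile processes based on series or many regressors, *J. Econometrics* **213**, 4-29.

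Casady, R.J. and Cryer, J.D. (1976). Monotone percentile regression, *Ann. Statist.* **4**, 532-541.

Cheng, G. (2009). Semiparametric additive isotonic regression, *J. Statist. Plann. Inference* **139**, 1980-1991.

Floyd, S. and Warmuth, M. (1995). Sample compression, learnability, and the Vapnik-Chervonenkis dimension, *Machine Learning* **21**, 269-304.

Groeneboom, P. (1985). Estimating a monotone density, in *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II, Wadsworth, 539-555.

Gutenbrunner, C. and Jurečková, J. (1992). Regression rank scores and regression quantiles, *Ann. Statist.* **20**, 305-330.

He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions, *J. Multivariate Anal.* **73**, 120-135.

Horowitz, J.L. and Lee, S. (2005). Nonparametric estimation of an additive quantile regression model, *J. Amer. Statist. Assoc.* **100**, 1238-1249.

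Kim, J. and Pollard, D. (1990). Cube root asymptotics, *Ann. Statist.* **18**, 191-219.

Koenker, R. and Bassett, G. (1978). Regression quantiles, *Econometrica* **46**, 33-50.

Kuchibhotla, A.K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls, *J. Roy. Statist. Soc. Ser. B* **86**, 586-622.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*, Springer.

Lee, Y.K., Mammen, E. and Park, B.U. (2010). Backfitting and smooth backfitting for additive quantile models, *Ann. Statist.* **38**, 2857-2883.

Li, Y., Liu, Y. and Zhu, J. (2007). Quantile regression in reproducing kernel Hilbert spaces, *J. Amer. Statist. Assoc.* **102**, 255-268.

Mammen, E. and Yu, K. (2007). Additive isotone regression, *IMS Lecture Notes Monogr. Ser.* **55**, 179-195.

Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression, *Ann. Statist.* **28**, 1083-1104.

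Ren, H. (2026). Statistical inference for additive monotone models under the fixed lattice design, arXiv:2609.08448.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*, Springer.

Wang, Y. and Huang, J. (2002). Limiting distribution for monotone median regression, *J. Statist. Plann. Inference* **107**, 281-287.
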